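\documentclass[10pt,a4paper,twocolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}
\newtheorem{Assumption}{Assumption}
\newtheorem{Definition}{Definition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\pf}[1]{\medskip\noindent{\bf Proof of #1.}}
\newcommand{\epf}{\hspace*{\fill}$\Diamond$}

\begin{document}
\title{{\large Identification of LFT Structured Descriptor Systems from Arbitrary Steady-State Samples: The Sharp Count for Almost Every Input Generator}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Identification of a continuous-time descriptor system is studied when the sampling instants are only assumed to be known and distinct. The input is generated by an autonomous linear system of order $m\ge3$, and the data are noise-free samples of the steady-state output. It is proved that for almost every spectrum of the generator, any $2m-4$ samples determine the tangential interpolation data of every stable plant up to a matrix of rank one. The instants may be arbitrarily far apart, and may depend on the plant and on the input. The number $2m-4$ cannot be lowered. Equivalently, for almost every choice of $m$ exponents, two linearly independent exponential sums have at most $2m-5$ common zeros, which is a sharp quantitative form of Shapiro's conjecture for these exponents. When such a generator has no real eigenvalue, a necessary and sufficient condition follows for the plant parameters to be identifiable under every sampling pattern. For almost every undamped multi-sine without a constant term, $6m$ samples leave an ambiguity of rank at most one, unless they all lie on a uniform grid on which two of the frequencies alias.
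\end{abstract}

\section{Introduction}

\IEEEPARstart{I}{n} networked and biological systems, the experimenter often designs the input but does not control the sampling. Measurements may be triggered by events or lost in transmission, and their rate may be far below the Nyquist rate. It is then desirable to have an input that works whichever samples arrive.

Building on \cite{huang,astolfi}, Zhou \cite{zhou} considers a descriptor system whose parameters enter through a linear fractional transformation (LFT), driven by an autonomous input generating system (IGS). The steady-state output is shown there to be linear in right tangential interpolation data of the transfer function matrix (TFM). The resulting estimator needs no Nyquist condition, but it needs a rank condition on a matrix built from the sampling instants. Which instants are informative is left open.

The classical answers restrict the instants. For uniform sampling, one excludes the periods at which two eigenvalues alias \cite{khn,gonzalez}. For arbitrary instants in a window of length $T$, the bound of \cite{wang} for a system of order $m$ asks for more than $2(m-1)+\delta T/(2\pi)$ samples, where $\delta$ is the spread of the imaginary parts of the eigenvalues. This is again a Nyquist rate. Results of the type in \cite{aeyels,sontag} need few samples, but there the instants are generic, or are fixed before the generic data are drawn. They do not cover instants that depend on the signal.

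The obstacle is an old problem on exponential sums. Two models with several outputs are confused exactly when all the instants are common zeros of several such sums. Shapiro's conjecture \cite{shapiro} states that two exponential sums without a common factor have finitely many common zeros. It is known when one sum has commensurable exponents \cite{pt}, and it follows from Schanuel's conjecture \cite{dmt}. Unconditionally, the number of common zeros in a disk is at most polylogarithmic in the radius \cite{yao}. The closest earlier work is Zilber's theory of exponential sums \cite{zilber}, combined with \cite{bkw}. For almost all exponents, it confines the solutions of an overdetermined system to finitely many cosets of proper rational subspaces, uniformly in the coefficients. Mere finiteness for almost all exponents is therefore not claimed here as new. That bound, however, is not explicit and may depend on the exponents, so it gives no sample count.

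This paper determines the count exactly. For almost every spectrum of an IGS of order $m\ge3$, the sampling matrix of \emph{every} set of $2m-4$ instants has a null space of dimension at most one, and this is false for $2m-5$. The exceptional spectra do not depend on the plant. Hence these noise-free steady-state samples separate any two models whose output difference is not confined to one fixed direction. If the IGS has no real eigenvalue, any other two models are confused on some infinite sampling sequence. Undamped multi-sines form a null set of spectra and are treated separately.

The proof has two parts. The first uses the differential forms of Ax \cite{ax} to replace the exponentials by elements of a valued field whose degrees have a prescribed form. The second bounds the rank of every matrix with such degrees, by removing one column at a time. It uses valuated matroids \cite{dw}, and its additive count is modeled on degeneration proofs of the Brill--Noether theorem \cite{eh,cdpr}. Tropical methods were applied to the existence of solutions of exponential sum equations in \cite{gallinaro}.

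Section \ref{sec:problem} formulates the problem. Section \ref{sec:rank} gives the rank theorems, and Section \ref{sec:id} applies them to identification. An example is given in Section \ref{sec:example}, and conclusions in Section \ref{sec:end}. Proofs are collected in Appendix I, except that Appendix II treats the undamped case.

The notation is as follows. The imaginary unit is $\jmath$, and $*$ denotes conjugation. The operators ${\it row}\{\cdot\}$ and ${\it col}\{\cdot\}$ stack matrices horizontally and vertically. FCR means full column rank. For a statement $S$, the symbol $[S]$ equals $1$ if $S$ holds and $0$ otherwise. Zeros are counted without multiplicity.

\section{Problem Formulation and Preliminaries}\label{sec:problem}

As in \cite{zhou}, the plant $\mathbf{\Sigma}_p$ is the real descriptor system
\begin{equation}
E\dot x=A(\theta)x+B(\theta)u,\quad y=C(\theta)x+D(\theta)u
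\end{equation}
with $m_x$ states, $m_u$ inputs, $m_y$ outputs and a parameter vector $\theta\in\mathbf{\Theta}$. Its TFM is
\begin{equation}\label{eq:lft}
H(s,\theta)=G_{yu}+G_{yv}P(\theta)(I-G_{zv}P(\theta))^{-1}G_{zu},
\end{equation}
where the four matrices $G_{\star\sharp}$ are known rational functions of $s$ and $P(\theta)$ is linear in $\theta$. The input comes from the known real IGS $\dot\xi=\Xi\xi$, $u=\Pi\xi$.

\begin{Assumption}\label{as:1}
The plant is regular, well-posed and stable for every $\theta\in\mathbf{\Theta}$.
\end{Assumption}

\begin{Assumption}\label{as:2}
The matrix $\Xi$ has order $m\ge3$, and its eigenvalues $\lambda_1,\dots,\lambda_m$ are distinct and have nonnegative real parts.
\end{Assumption}

Write $u(t)=\sum_j\pi_je^{\lambda_jt}$. By \cite[Theorem 1]{zhou}, the steady-state output is
\begin{equation}
y_s(t,\theta)=\sum_{j=1}^mH(\lambda_j,\theta)\pi_je^{\lambda_jt}.
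\end{equation}
Define the interpolation matrix and the sampling matrix by
\begin{align*}
\mathcal H(\theta)&={\it row}\{H(\lambda_j,\theta)\pi_j|_{j=1}^m\}\in\C^{m_y\times m},\\
V(\lambda,t)&=\big(e^{\lambda_jt_k}\big)_{k,j}\in\C^{N\times m}.
\end{align*}
The samples at $t_1,\dots,t_N$ then satisfy
\begin{equation}\label{eq:data}
{\it row}\{y_s(t_k,\theta)|_{k=1}^N\}=\mathcal H(\theta)V^T(\lambda,t).
\end{equation}

\begin{Definition}
A set of instants \emph{identifies} $\mathbf{\Sigma}_p$ if no two distinct vectors in $\mathbf{\Theta}$ give the same steady-state output at all these instants.
\end{Definition}

The problem is to decide when every sufficiently large set of instants identifies $\mathbf{\Sigma}_p$, and how large it must be.

A subset of $\C^q$ is called \emph{thin} if it is covered by countably many zero sets of nonzero holomorphic functions on open balls. A \emph{real form} of $\C^q$ is the real span of a complex basis. The spectra with a given number of real eigenvalues and of conjugate pairs fill an open subset of a real form. ``Almost every spectrum'' refers to Lebesgue measure there. The next lemma is standard, and a short proof is included in Appendix I.

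\begin{Lemma}\label{lem:thin}
(a) A thin set has measure zero in $\C^q$, and meets each real form in a set of measure zero. (b) Let $\mathcal A$ be an analytic subset of an open set in $\C^q\times\C^N$. Either its projection to $\C^q$ is thin, or $\mathcal A$ contains the graph of a holomorphic map from a ball in $\C^q$ to $\C^N$.
\end{Lemma}

The following result goes back to Ax \cite{ax}; this form is \cite[Proposition 4]{ros}. Here $\Omega_F$ is the space of K\"ahler differentials of a field $F\supset\C$ over $\C$.

\begin{Lemma}\label{lem:ax}
Let $c_1,\dots,c_r\in\C$ be linearly independent over $\Q$, let $g_1,\dots,g_r\in F\setminus\{0\}$, and let $h\in F$. If $\sum_ic_i\,dg_i/g_i=dh$ in $\Omega_F$, then every $g_i$ belongs to $\C$.
\end{Lemma}

Let $\Gamma$ be a totally ordered $\Q$-vector space. A \emph{degree function} on a field is the negative of a valuation with values in $\Gamma$. Thus $\deg(gh)=\deg g+\deg h$, $\deg(g+h)\le\max\{\deg g,\deg h\}$, and only $0$ has degree $-\infty$. Three standard facts are needed \cite[Chs.~2, 3]{ep}.
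\begin{itemize}
\item In a vanishing sum of nonzero terms, the largest degree occurs at least twice.
\item On a field of rational functions over $\C$, the variables can be given arbitrary degrees, with nonzero constants of degree zero.
\item Since $\Gamma$ is divisible, a degree function extends, with values in $\Gamma$, to every finitely generated field extension.
\end{itemize}
Below, $\Gamma_q$ has the basis $\mu_1,\dots,\mu_q$, and an element is positive if its last nonzero coordinate is positive.

\section{Rank of the Sampling Matrix}\label{sec:rank}

\begin{Definition}
A vector $\lambda\in\C^m$ with distinct entries is \emph{general} if
\begin{equation}\label{eq:rank}
\rank V(\lambda,t)\ge m-1
\end{equation}
for all $N\ge2m-4$ and all distinct $t_1,\dots,t_N\in\C$.
\end{Definition}

Equivalently, any two linearly independent sums $\sum_j\eta_je^{\lambda_jt}$ with complex coefficients have at most $2m-5$ common zeros in $\C$. The main result is as follows.

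\begin{Theorem}\label{th:main}
For each $m\ge3$, every $\lambda\in\C^m$ outside a thin set is general. In particular, almost every spectrum of a real IGS is general.
\end{Theorem}

The rank $m-1$ cannot be replaced by $m$, however large $N$ is, because a single oscillating mode has infinitely many real zeros. The count $2m-4$ cannot be lowered either. This is trivial for $m=3$, and for $m\ge4$ it follows from the next theorem.

\begin{Theorem}\label{th:sharp}
Let $m=m_r+2m_c$ with $m_c\ge2$. Among the spectra in the open right half plane with $m_r$ real eigenvalues and $m_c$ conjugate pairs, there is a nonempty open set in which each spectrum admits $2m-5$ distinct positive instants with $\rank V(\lambda,t)\le m-2$.
\end{Theorem}

A parameter count suggests these numbers. A two-dimensional space of sums has $2m-4$ parameters, each common zero costs one, and a time shift accounts for one more. The difficulty is that the instants may satisfy arithmetic relations, among themselves or with the eigenvalues, which make the conditions dependent. The following two lemmas handle all such relations at once.

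\begin{Lemma}\label{lem:transfer}
Let $t_1,\dots,t_N$ be distinct holomorphic functions of $\lambda$ on a ball in $\C^q$, and let $v_{kj}=e^{\lambda_jt_k(\lambda)}$. There exist integers $0<n_1<\dots<n_q$, distinct integers $\tau_1,\dots,\tau_N$, elements $\gamma_k\in\Gamma_q$, and a degree function on the field generated over $\C$ by the $v_{kj}$, such that
\begin{equation}\label{eq:deg}
\deg v_{kj}=\tau_k\mu_j+n_j\gamma_k\quad\text{for all }k,j.
\end{equation}
\end{Lemma}

\begin{Lemma}\label{lem:count}
Let $q=m\ge3$ and $N\ge2m-4$. Suppose that an $N\times m$ matrix $(v_{kj})$ over a field with a degree function satisfies (\ref{eq:deg}), with strictly increasing integers $n_j$, distinct integers $\tau_k$ and arbitrary $\gamma_k\in\Gamma_m$. Then its rank is at least $m-1$.
\end{Lemma}

For an undamped multi-sine the parameter count does fail, since two frequencies that alias make their negatives alias too. With $6m$ samples this is almost surely the only failure.

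\begin{Theorem}\label{th:undamped}
Let $m=2q\ge4$, and let the eigenvalues be $\pm\jmath\omega_1,\dots,\pm\jmath\omega_q$. For almost every $\omega\in\R^q$, the following holds for all $N\ge6m$ and all distinct real $t_1,\dots,t_N$. If all the instants lie on one grid
\begin{equation}\label{eq:grid}
t_1+\frac{2\pi}{\omega_i\pm\omega_l}\,\Z,\qquad i\ne l,
\end{equation}
then $\rank V(\lambda,t)=m-2$. Otherwise (\ref{eq:rank}) holds.
\end{Theorem}

The proof is given in Appendix II. The constant $6$ is not claimed to be optimal.

\section{Identification with Arbitrary Sampling}\label{sec:id}

By (\ref{eq:data}), if two plants have the same samples, then every row of the difference of their interpolation matrices is a null vector of $V(\lambda,t)$. For general $\lambda$ and $N\ge2m-4$, this difference is therefore $g\eta^T$, where $g\in\C^{m_y}$ and $\eta$ depends only on $\lambda$ and the instants. The orders and the structures of the plants play no role here.

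\begin{Theorem}\label{th:id}
Let Assumptions \ref{as:1} and \ref{as:2} hold, and let $\lambda$ be general. Consider the following statements.
\begin{enumerate}
\item[(a)] $\rank(\mathcal H(\theta)-\mathcal H(\tilde\theta))\ge2$ for all distinct $\theta,\tilde\theta\in\mathbf{\Theta}$.
\item[(b)] Every set of $2m-4$ instants identifies $\mathbf{\Sigma}_p$.
\item[(c)] Every unbounded increasing sequence of instants identifies $\mathbf{\Sigma}_p$.
\end{enumerate}
Then (a) implies (b), and (b) implies (c). If the IGS has no real eigenvalue, the three statements are equivalent.
\end{Theorem}

The count in (b) is optimal over the class of LFT structured plants. To see this, take a general spectrum in the open set of Theorem \ref{th:sharp}, and a scalar input with all $\pi_j\ne0$. Two independent real sums $f_1,f_2$ vanish at the $2m-5$ instants of that theorem. By interpolation, there is a real polynomial vector $g(s)$ of degree less than $m$ such that the plant $\theta g(s)/(s+1)^m$ has the steady-state output $\theta\,{\it col}\{f_1,f_2\}$. This plant satisfies (a), and all its samples are zero.

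In the same way, Theorem \ref{th:undamped} shows that for almost every undamped multi-sine, (a) guarantees identification from any $6m$ instants that are not all on one grid (\ref{eq:grid}).

The LFT structure gives a sufficient test for (a) that involves only $G_{yv}(s)$, once the model is identifiable from its TFM. Let $L(s)=\sum_iL_is^i$ be a polynomial matrix whose rows span the left null space of $G_{yv}(s)$.

\begin{Corollary}\label{co:lft}
Let Assumptions \ref{as:1} and \ref{as:2} hold, let $\lambda$ be general, and suppose that $H(s,\theta)$ determines $\theta$. Assume that for each input channel, more than $2m_x$ of the $\pi_j$ are nonzero multiples of its coordinate vector. If ${\it col}\{L_i\}$ is of FCR, then every set of $2m-4$ instants identifies $\mathbf{\Sigma}_p$.
\end{Corollary}

The test needs more outputs than the normal rank of $G_{yv}(s)$. It does not need the full row rank of $G_{zu}(s)$ used in \cite{zhou}.

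A plant with one output cannot satisfy (a). A delayed copy of the output, however, can serve as a second sensor.

\begin{Corollary}\label{co:pair}
Let $\lambda$ be general, and let $\delta$ be such that the numbers $e^{\lambda_j\delta}$ are distinct. For any $2m-4$ distinct instants $t_k$, the sampling matrix of the instants $t_k$ and $t_k+\delta$ is of FCR.
\end{Corollary}

With such pairs, linear least squares applied to (\ref{eq:data}) recovers $\mathcal H(\theta)$ for every plant, wherever the pairs are placed.

Theorem \ref{th:main} also applies to free responses. This gives a counterpart, for non-uniform sampling, of the criterion in \cite{khn}.

\begin{Corollary}\label{co:obs}
Let $m\ge4$. For almost every $A\in\R^{m\times m}$ and every real $C$, the following statements are equivalent.
\begin{enumerate}
\item[(a)] The initial state of $\dot x=Ax$, $y=Cx$ is determined by the outputs at any $2m-4$ distinct instants.
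\item[(b)] For each eigenvector $\phi$ of $A$, $C\phi\ne0$ if the eigenvalue is real, and $C\phi$, $C\phi^*$ are linearly independent otherwise.
\end{enumerate}
\end{Corollary}

\section{An Illustrative Example}\label{sec:example}

Consider the mass-damper-spring system of \cite{zhou}, written as $h(s,\theta)=100/(\theta_1s^2+\theta_2s+\theta_3)$ with positive parameters. Let the IGS have two conjugate pairs forming a general spectrum, and let all $\pi_j$ be nonzero.

If only the position is measured, then for any two parameter vectors there is an unbounded sampling sequence that confuses them. Now let the velocity be measured as well. Two distinct quadratics cannot agree at four points, so $h(\lambda_j,\theta)\ne h(\lambda_j,\tilde\theta)$ for some $j$. The difference of the interpolation matrices then has nonzero columns proportional to ${\it col}\{1,\lambda_j\}$ and ${\it col}\{1,\lambda_j^*\}$. Its rank is two, and by Theorem \ref{th:id} any four instants determine the three parameters.

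\section{Conclusions}\label{sec:end}

For almost every IGS of order $m\ge3$, an arbitrary set of $2m-4$ steady-state samples loses at most a rank-one part of the interpolation data, and this count is sharp. For such generators without real eigenvalues, identifiability under all sampling patterns reduces to one rank condition in which the instants do not appear.

These results concern exact uniqueness. They give no uniform bound on noise amplification, they do not cover plant transients, and they do not describe the exceptional spectra explicitly. Larger null spaces also remain to be studied. The parameter count suggests that the rank $r$ always satisfies $(m-r)(N-r)\le N-1$ for almost every spectrum. Theorem \ref{th:main} proves this for $r=m-2$.

\renewcommand{\theequation}{A\arabic{equation}}
\setcounter{equation}{0}
\section*{Appendix I. Proof of Some Technical Results}

\pf{Lemma \ref{lem:thin}} A nonzero holomorphic function on a ball restricts to a nonzero real analytic function on any nonempty intersection of the ball with a real form. Its zero set is null both there and in the ball, which gives (a).

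For (b), an analytic set is a countable union of connected complex manifolds. On each of them the projection has constant rank outside a proper analytic subset. By induction on the dimension, $\mathcal A$ is a countable union of manifolds on which the rank is constant. If one of these ranks is $q$, the projection has a local holomorphic section. Otherwise its image is thin, by the constant rank theorem. \epf

\pf{Lemma \ref{lem:transfer}} Let $F$ be the field of meromorphic functions on the ball, and put $\partial_j=\partial/\partial\lambda_j$. For an integer matrix $M$, write $v^M=\prod v_{kj}^{M_{kj}}$. Let $\mathcal R\subset\Q^{N\times q}$ be the span of the integer matrices with $v^M$ constant. For $M\in F^{N\times q}$, define elements of $\Omega_F$ by
\begin{align*}
\alpha(M)&=\textstyle\sum M_{kj}\,dv_{kj}/v_{kj},\\
\beta(M)&=\textstyle\sum M_{kj}\,d(\lambda_jt_k)=t^TM\,d\lambda+dt^TM\lambda.
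\end{align*}

\emph{Step 1: $\ker(\alpha-\beta)\subset F\mathcal R$.} This step is Ax's argument. The Lie derivative $g\,dh\mapsto(\partial_ig)\,dh+g\,d(\partial_ih)$ on $\Omega_F$ annihilates each form $dv_{kj}/v_{kj}-d(\lambda_jt_k)$. Hence $\ker(\alpha-\beta)$ is stable under every $\partial_i$. The derivative of a vector in its reduced echelon basis vanishes at all the pivots, so it is zero. The basis is thus constant.

Write a basis vector as $M=\sum_ic_iM_i$, with integer matrices $M_i$ and $\Q$-independent $c_i\in\C$. Then $\sum_ic_i\,dv^{M_i}/v^{M_i}=d(t^TM\lambda)$. By Lemma \ref{lem:ax}, each $M_i$ lies in $\mathcal R$.

\emph{Step 2: choice of $n$ and $\tau$.} For $\nu\in F^q$, let
\[
\mathcal K_\nu=\{M\in\ker\alpha:\ M\nu=0\}.
\]
Pairing $\alpha(M)=0$ with $\partial_j$ gives
\[
(t^TM)_j+(\partial_jt)^TM\lambda=0.
\]
Therefore each $M\in\mathcal K_\lambda$ satisfies $t^TM=0$. It follows that $\beta(M)=0$, and then $M\in F\mathcal R$ by Step 1. Since $F\mathcal R\subset\ker\alpha$, this proves
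\[
\mathcal K_\lambda=\{M\in F\mathcal R:\ M\lambda=0\}.
\]
The right-hand side is defined over $\Q(\lambda)$. It has a basis $M_1(\lambda),\dots,M_p(\lambda)$ of polynomials in $\lambda$ with coefficients in $\mathcal R$.

The linear system $\tau^TM_i(\lambda)=0$, $1\le i\le p$, is defined over $\Q(\lambda)$ and has the solution $t$ over $F$. Its solution space thus lies in no hyperplane $\tau_k=\tau_l$. So it has a solution $\tau(\lambda)\in\Z[\lambda]^N$ with distinct entries.

Choose integers $0<n_1<\dots<n_q$ such that
\begin{itemize}
\item $\tau=\tau(n)$ has distinct entries;
\item $M_1(n),\dots,M_p(n)$ are linearly independent;
\item on $\ker\alpha$, the rank of $M\mapsto Mn$ is at least that of $M\mapsto M\lambda$.
\end{itemize}
Each requirement holds outside the zero set of a nonzero polynomial over $F$. Increasing positive integer vectors are Zariski dense, so such an $n$ exists. The third requirement gives $\dim\mathcal K_n\le p$. Hence the rational matrices $M_i(n)\in\mathcal R$ form a basis of $\mathcal K_n$, and $\tau^TM_i(n)=0$.

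\emph{Step 3: the degree function.} Adjoin indeterminates $Y_1,\dots,Y_N$ to $F$, and put $X_{kj}=v_{kj}Y_k^{-n_j}$. Then
\[
\sum M_{kj}\frac{dX_{kj}}{X_{kj}}=\alpha(M)-\sum_k(Mn)_k\frac{dY_k}{Y_k}.
\]
The relations among the forms $dX_{kj}/X_{kj}$ are therefore spanned by $\mathcal K_n$. Consequently $\C(X)$ has transcendence degree $Nq-p$ over $\C$.

Let $\Lambda$ be the lattice of all integer matrices in the span of the $M_i(n)$. For $M\in\Lambda$, the element $X^M=v^M$ is constant, since one of its powers is. Complete a basis of $\Lambda$ to a basis of $\Z^{N\times q}$ by matrices $Q_1,\dots,Q_{Nq-p}$. The elements $X^{Q_i}$ generate $\C(X)$, so they are algebraically independent. Give them the degrees $\tau^TQ_i\mu$. Since $\tau^TM=0$ on $\Lambda$, this yields $\deg X_{kj}=\tau_k\mu_j$. Extend the degree function to $\C(X,Y)$ and put $\gamma_k=\deg Y_k$. Then (\ref{eq:deg}) holds. \epf

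\medskip
The proof of Lemma \ref{lem:count} needs some terminology. Let $J$ be a finite set of integers, and write $ij$ for a two-element subset. A \emph{tropical pencil}, or valuated matroid of rank two, is a map $\varphi$ from these subsets to $\Gamma\cup\{-\infty\}$, not identically $-\infty$, such that for distinct $i,j,i',j'$,
\begin{multline}\label{eq:pl}
\varphi(ij)+\varphi(i'j')\le\max\{\varphi(ii')+\varphi(jj'),\\ \varphi(ij')+\varphi(ji')\}.
\end{multline}
Let $G(\varphi)$ be the graph of the pairs with a finite value. For $w\in\Gamma^J$, let $G(\varphi,w)$ be the graph of the pairs that maximize $\varphi(ij)+w_i+w_j$. Only ends of edges count as vertices. By (\ref{eq:pl}), each such graph $G$ has the following property.

\smallskip
\noindent(E) \emph{Every vertex outside an edge is adjacent to one of its ends.}
\smallskip

Call $G$ a \emph{star} if all its edges share a vertex. By (E), $G$ is not a star exactly when every vertex has at least two neighbors. Call $w$ a \emph{zero} of $\varphi$ if $G(\varphi,w)$ is not a star.

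Let $a$ be the smallest vertex of $G$ and $b$ its smallest neighbor. Let $z$ be the largest vertex and $c$ its largest neighbor. By (E), every edge $ij$ with $i<j$ satisfies $a\le i\le c$ and $b\le j\le z$. Call $ab$ the \emph{first} edge and $cz$ the \emph{last} edge, and define
\begin{equation}
\ell(G)=c+z-a-b-[az\notin G].
\end{equation}
If $az\notin G$, then $a<c$ and $b<z$. Hence $\ell(G)\ge0$, with equality only for a single edge. Finally, to \emph{delete} a vertex from $\varphi$ is to set all pairs containing it to $-\infty$. This preserves (\ref{eq:pl}).

\begin{Lemma}\label{lem:sweep}
Let $\varphi$ be a tropical pencil with $\Gamma\ne0$, and let $n\in\Z^J$ be strictly increasing. Let $z$ be the largest vertex of $G(\varphi)$, and assume that its deletion $\varphi'$ is not identically $-\infty$. For $s\in\Gamma$, put $G_s=G(\varphi',sn)$, let $I_s$ be the set of maximizers $i$ of $\varphi(iz)+sn_i$, and put $\chi_s=[\,|I_s|\ge2\,]$. Then
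\[
\sum_s\max\{\ell(G_s),\chi_s\}\le\ell(G(\varphi))-1.
\]
\end{Lemma}

\pf{Lemma \ref{lem:sweep}} Every edge $jj'$ of $G_s$ meets $I_s$. Indeed, let $i\in I_s$ differ from $j$ and $j'$. After exchanging $j$ and $j'$ if necessary, (\ref{eq:pl}) gives $\varphi(iz)+\varphi(jj')\le\varphi(jz)+\varphi(ij')$. Adding $s(n_i+n_j+n_{j'})$ and using the optimality of $jj'$ shows that $j\in I_s$.

The quantities being maximized are finitely many affine functions of $s$. Call $s$ critical if two of them with different slopes agree at $s$. There are finitely many critical values. At any other $s$, the set $I_s$ is a single index $i$. Moreover, $G_s$ is a single edge $ii'$, because otherwise its first and last edges would have different slopes. Such an $s$ contributes nothing to the sum. Put
\[
\psi(s)=i+i'+[i>i'].
\]
This function is constant between consecutive critical values.

When a critical $s$ is crossed, the optimal edge changes from the first edge $a_sb_s$ of $G_s$ to its last edge $c_sz_s$, and $i$ changes from $\min I_s$ to $\max I_s$. If the bracket in $\psi$ drops from $1$ to $0$, then $\min I_s=b_s$ and $\max I_s=c_s$. The pair $a_sz_s$ then misses $I_s$, so it is not an edge. In all cases the jump of $\psi$ is therefore at least $\ell(G_s)$. If $\ell(G_s)=0$ and $\chi_s=1$, then $i$ moves from the smaller to the larger end of the only edge, and the jump is $1$. So each jump is at least $\max\{\ell(G_s),\chi_s\}$.

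Let $ab$ and $cz$ be the first and last edges of $G(\varphi)$. Above all the critical values, $i=c$ and $i'+[i>i']\le z-1$, so $\psi\le c+z-1$. Below them, $\psi\ge i+i'\ge a+b$. If $az\notin G(\varphi)$, then $i\ne a$, and $i+i'=a+b$ forces $i=b>a=i'$. In that case $\psi\ge a+b+1$. The total increase of $\psi$ is thus at most $\ell(G(\varphi))-1$. \epf

\pf{Lemma \ref{lem:count}} Suppose that the matrix has independent null vectors $\eta,\eta'$. Put $p_{ij}=\eta_i\eta'_j-\eta_j\eta'_i$ and $\varphi(ij)=\deg p_{ij}$. The Pl\"ucker relation $p_{ij}p_{i'j'}=p_{ii'}p_{jj'}-p_{ij'}p_{ji'}$ shows that $\varphi$ is a tropical pencil on $\{1,\dots,m\}$. For all $i$ and $k$,
\begin{equation}\label{eq:circuit}
\textstyle\sum_jp_{ij}v_{kj}=0.
\end{equation}
Put $w^k_j=\tau_k\mu_j+n_j\gamma_k$. The largest degree in (\ref{eq:circuit}) occurs twice, so every vertex of $G(\varphi,w^k)$ has two neighbors. Hence each $w^k$ is a zero of $\varphi$. Since $\ell(G(\varphi))\le2m-4$, it suffices to prove the following claim.

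\smallskip
\emph{If $N\ge1$ of the vectors $w^k$ are zeros of a tropical pencil $\varphi$, then $N\le\ell(G(\varphi))-1$.}
\smallskip

Use induction on the number of vertices of $G(\varphi)$, and let $z$ be the largest vertex. As $N\ge1$, this graph is not a star, so an edge survives the deletion of $z$. Let a bar denote the order-preserving projection of $\Gamma_m$ modulo the span of $\mu_1,\dots,\mu_{z-1}$. Call $s=\bar\gamma_k$ the \emph{level} of $k$. Then
\[
\bar w^k_j=sn_j\ \ (j<z),\qquad \bar w^k_z=sn_z+\tau_k\bar\mu_z.
\]
The graph $\bar G^k=G(\bar\varphi,\bar w^k)$ contains $G(\varphi,w^k)$, so it is not a star. Let $G_s$ and $\chi_s$ be defined by Lemma \ref{lem:sweep} for $\bar\varphi$. Call $k$ \emph{tight} if $z$ is a vertex of $\bar G^k$, and \emph{slack} otherwise.

If $k$ is tight at level $s$, then $z$ has two neighbors in $\bar G^k$, so $\chi_s=1$. Some edge of $\bar G^k$ also avoids $z$. The maximum over the pairs containing $z$ therefore equals the maximum over the other pairs. This equation determines $\tau_k$ from $s$. Hence each level has at most one tight index.

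If $k$ is slack at level $s$, then $\bar G^k=G_s$. Let $\varphi_s$ equal $\varphi$ on $G_s$ and $-\infty$ elsewhere. This is a tropical pencil. Indeed, if both pairs on the left of (\ref{eq:pl}) lie in $G_s$, then taking bars and adding the weights $sn$ shows that both pairs of a dominant term on the right lie in $G_s$. Furthermore,
\begin{equation}\label{eq:same}
G(\varphi_s,w^k)=G(\varphi,w^k).
\end{equation}
The graph $G(\varphi_s)=G_s$ has fewer vertices than $G(\varphi)$. By induction, level $s$ has either no slack index or at most $\ell(G_s)-1$ of them.

Level $s$ thus has at most $\max\{\ell(G_s),\chi_s\}$ indices in total. Lemma \ref{lem:sweep} now proves the claim. \epf

\pf{Theorem \ref{th:main}} It suffices to take $N=2m-4$. In the open set where the $t_k$ are distinct, let $\mathcal A$ consist of the pairs $(\lambda,t)$ with $\rank V(\lambda,t)\le m-2$. Suppose that $\mathcal A$ contains the graph of a holomorphic map $t(\lambda)$. Then all minors of order $m-1$ of $(e^{\lambda_jt_k(\lambda)})$ vanish identically, contrary to Lemmas \ref{lem:transfer} and \ref{lem:count}. By Lemma \ref{lem:thin}, the projection of $\mathcal A$ is thin. So is the set of vectors with a repeated entry. \epf

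\pf{Theorem \ref{th:sharp}} Choose $\lambda_3,\dots,\lambda_m$ in the open right half plane, consisting of $m_r$ real numbers and $m_c-1$ conjugate pairs, with $\lambda_4=\lambda_3^*$. Put $\lambda_1=\lambda_3+2\pi\jmath$, $\lambda_2=\lambda_1^*$ and $\rho_j=e^{\lambda_j-\lambda_3}$. The $N=2m-5$ numbers
\[
1,\ \rho_4,\dots,\rho_m,\ \rho_4^*,\dots,\rho_m^*
\]
are exponentials of distinct linear forms in $\lambda_3,\dots,\lambda_m$. The choice can thus be made so that they are distinct, and so that the $\lambda_j$ are distinct.

Let $f(t)=e^{\lambda_1t}+\sum_{j\ge3}\eta_je^{\lambda_jt}$, and consider the map
\[
\C^{m-2}\times\R^N\to\C^N,\quad(\eta,t)\mapsto\big(e^{-\lambda_3t_k}f(t_k)\big)_k.
\]
It vanishes at $t_k=k$, $\eta_3=-1$, $\eta_4=\dots=\eta_m=0$. Its differential there has the components $\sum_{j\ge3}\rho_j^k\,\delta\eta_j+2\pi\jmath\,\delta t_k$. The variations $\delta t_k$ produce all imaginary vectors. A real vector $r$ orthogonal to the range satisfies $\sum_kr_k\rho^k=0$ for each of the $N$ distinct nonzero numbers $\rho$ above, so $r=0$. The differential is therefore onto.

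By the implicit function theorem, for every nearby spectrum of the same type there is such an $f$ with $N$ distinct positive zeros. The sum $f(t)^*$, for real $t$, has the same zeros. It is independent of $f$, because it contains $e^{\lambda_2t}$ and $f$ does not. \epf

\pf{Theorem \ref{th:id}} Statement (a) implies (b) by (\ref{eq:data}) and (\ref{eq:rank}), and (b) clearly implies (c). Suppose that (a) fails and that no eigenvalue is real. For some $\theta\ne\tilde\theta$, the output difference is then $gf(t)$, with a real vector $g$ and a real exponential sum $f$. If $f=0$, statement (c) fails. Otherwise let $\sigma$ be the largest real part of an exponent present in $f$. Then $e^{-\sigma t}f(t)$ is a nonzero trigonometric sum with zero mean, plus a term that tends to zero. It changes sign at arbitrarily large times. So $f$ has an unbounded sequence of zeros, and (c) fails. \epf

\pf{Corollary \ref{co:lft}} Let $\theta\ne\tilde\theta$ and $\Delta(s)=H(s,\theta)-H(s,\tilde\theta)$. Over the common denominator $\det(sE-A(\theta))\det(sE-A(\tilde\theta))$, its entries have numerators of degree at most $2m_x$. A constant row vector that annihilates $\mathcal H(\theta)-\mathcal H(\tilde\theta)$ therefore annihilates every column of $\Delta(s)$ identically. If this difference had rank at most one, then $\Delta(s)=g\,h(s)$ with a constant $g\ne0$ and a rational row $h(s)\ne0$. By (\ref{eq:lft}), $L(s)\Delta(s)=0$. Hence $L_ig=0$ for all $i$, a contradiction. So Theorem \ref{th:id} applies. \epf

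\pf{Corollary \ref{co:pair}} If $\eta\ne0$ is a null vector, then $\eta$ and $(e^{\lambda_j\delta}\eta_j)_j$ are both null vectors of $V(\lambda,t)$. By (\ref{eq:rank}) they are proportional, so $\eta$ has only one nonzero entry. But a single exponential has no zero. \epf

\pf{Corollary \ref{co:obs}} On matrices with simple eigenvalues, the map to the spectrum is locally a submersion. So almost every $A$ has a general spectrum. A real initial state $\sum_j\eta_j\phi_j$ gives the output $\sum_j\eta_jC\phi_je^{\lambda_jt}$. If this vanishes at $2m-4$ instants, the vectors $\eta_jC\phi_j$ span at most a line. Under (b), the non-real modes are then absent. A nonzero sum of at most $m$ real exponentials has fewer than $m\le2m-4$ real zeros, so the real modes are absent too.

Conversely, if (b) fails, then some real mode or conjugate pair gives an output that is zero or of the form $g\,e^{\sigma t}\cos(\omega t+\vartheta)$. This output has infinitely many zeros. \epf

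\section*{Appendix II. The Undamped Case}

This appendix proves Theorem \ref{th:undamped}. Index the columns by $J=\{\pm1,\dots,\pm q\}$, with $\lambda_{-j}=-\lambda_j$. Let $t(\lambda)$ be holomorphic on a ball in $\C^q$, with $N\ge6m$ distinct components, and suppose that the sampling matrix has two independent null vectors. Steps 1 and 2 below show that
\begin{equation}\label{eq:alias}
v_{ka}/v_{kb}\ \text{is independent of $k$, for some } a\ne\pm b.
\end{equation}

Apply Lemma \ref{lem:transfer} to the columns $1,\dots,q$. With $n_{-j}=-n_j$ and $\mu_{-j}=-\mu_j$, equation (\ref{eq:deg}) holds on all of $J$. Define $p_{ij}$, $\varphi$ and its zeros $w^k$ as in the proof of Lemma \ref{lem:count}. Call $k$ \emph{exceptional} if $G(\varphi,w^k)$ is the four-cycle joining $\{a,b\}$ to $\{-a,-b\}$ for some $a\ne\pm b$. Call it \emph{ordinary} otherwise.

\smallskip
\emph{Step 1: if ordinary indices exist, their number is at most $2\ell-2$, where $\ell=\ell(G(\varphi))$.} This is proved for every tropical pencil, by induction on the number of vertices. Let $z$ be the largest modulus of a vertex, and define bars, levels and $\bar G^k$ as before. By the reflection $j\mapsto-j$, Lemma \ref{lem:sweep} also holds for deletion of the smallest vertex. By (\ref{eq:same}), a slack ordinary index remains ordinary for $\varphi_s$.

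If only one of $\pm z$ is a vertex, the earlier argument bounds the number of ordinary indices at level $s$ by $2\max\{\ell(G_s),\chi_s\}$. Lemma \ref{lem:sweep} then gives the result.

Assume now that both are vertices, and call the other vertices \emph{inner}. Let $G_s$ be the graph of the inner pairs that are optimal for $\bar\varphi$ and the weight $sn$. If $G(\varphi)$ has no inner edge, put $\ell(G_s)=0$. Put
\[
F_\pm(s)=\max_{i\ \rm inner}\big(\bar\varphi(\{i,\pm z\})+sn_i\big).
\]
These values are finite, as $G(\varphi)$ is not a star. Let $\chi^\pm_s$ be $1$ if this maximum is attained at least twice, and $0$ otherwise. For each sign,
\begin{equation}\label{eq:two}
\sum_s\max\{\ell(G_s),\chi_s^\pm\}\le\ell-2.
\end{equation}
To see this, suppose first that an inner edge exists. Apply Lemma \ref{lem:sweep} to the pencil that is $0$ on $G(\varphi)$ and $-\infty$ elsewhere, and keep only the term $s=0$. It shows that deleting $\mp z$ lowers $\ell$ by at least one. Applying the lemma again, to $\bar\varphi$ with $\mp z$ deleted, gives (\ref{eq:two}). If no inner edge exists, each inner vertex is adjacent to both $\pm z$. Let $b$ and $c$ be the smallest and largest inner vertices. The sum is then at most $c-b$, while $\ell\ge c-b+2z-1$ and $z\ge2$.

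If $z$ is a vertex of $\bar G^k$, it has an inner neighbor, and some edge avoids it. So $F_+(s)+\bar w^k_z$ equals the optimum over the pairs avoiding $z$. At a fixed level, the first quantity is strictly increasing in $\tau_k$, and the second is nonincreasing. Hence at most one index at each level has $z$ as a vertex. The same holds for $-z$. The remaining indices are slack. By induction, if ordinary ones occur among them, their number is at most $2\ell(G_s)-2$.

Call $k$ \emph{linked} if $\{z,-z\}$ is an edge of $\bar G^k$. If $k$ is not linked and has $\pm z$ as a vertex, then $\chi_s^\pm=1$. By (\ref{eq:two}), there are therefore at most $2\ell-4$ ordinary indices that are not linked.

Linked indices have distinct levels. Each such level satisfies
\[
F_+(s)+F_-(s)=2\bar\varphi(\{z,-z\}).
\]
Suppose that the level $s$ of a linked index $k$ lies between two other such levels. Let $i$ and $i'$ be any maximizers for $F_+(s)$ and $F_-(s)$. The sum of the corresponding affine functions equals $2\bar\varphi(\{z,-z\})$ at $s$, and does not exceed it at the other two levels. Its slope $n_i+n_{i'}$ is thus zero, so $i'=-i$ and both maximizers are unique. By (E), the vertices of $\bar G^k$ are $\pm z$ and $\pm i$. Each has two neighbors, so $\bar G^k$ is the four-cycle joining $\{z,-i\}$ to $\{-z,i\}$. Its subgraph $G(\varphi,w^k)$ has no vertex with only one neighbor, so it is the whole cycle, and $k$ is exceptional. At most two linked indices are therefore ordinary, which completes Step 1.

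\smallskip
\emph{Step 2: exceptional indices.} Since $\ell\le4q-2=2m-2$, at most $4m-6$ indices are ordinary. So more than $2m$ are exceptional.

Fix an exceptional $k$, with its indices $a,b$ and its optimal value $\kappa$. For any other index $l$, the pairs $\{a,-b\}$ and $\{b,-a\}$ have the values $\kappa\pm\epsilon$ under $w^l$, where
\[
\epsilon=(w^l_a-w^l_b)-(w^k_a-w^k_b).
\]
Thus $\kappa$ is the least of the optimal values. If $l$ is exceptional, its optimal value is also the least, and so $\epsilon=0$. Hence $\tau_l(\mu_a-\mu_b)+(n_a-n_b)\gamma_l$ is the same for all exceptional $l$.

Introduce variables $Z_j$ with $Z_{-j}=1/Z_j$, and put $f_i=\sum_jp_{ij}Z_j$. By (\ref{eq:circuit}), the Laurent polynomial
\[
R=p_{a,-a}\,f_{-a}-p_{-a,b}\,Z_aZ_b\,f_a
\]
vanishes at every row of $(v_{kj})$. Its coefficient of $Z_b$ is zero. Its monomials are thus among
\[
Z_j\ \ (j\ne-a,b),\qquad Z_aZ_bZ_j\ \ (j\ne a,-a,-b).
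\]
These $2m-5$ monomials remain distinct when $Z_a$ is set equal to $Z_b$. So no two of their exponent vectors differ by a rational multiple of the exponent vector $e$ of $Z_a/Z_b$.

On the exceptional rows $l$, the degree of the term with exponent vector $\nu\in\Z^q$ is an affine function of $\tau_l$, with the slope
\[
\mu^T\Big(\nu-\frac{n^T\nu}{n_a-n_b}\,e\Big).
\]
These slopes are distinct, because the $\mu_j$ are independent over $\Q$. The maximum of at most $2m-5$ affine functions with distinct slopes is attained twice at no more than $2m-6$ arguments. If $R\ne0$, however, it is attained twice at every exceptional $\tau_l$. Hence $R=0$.

The only monomials that $f_{-a}$ and $Z_aZ_bf_a$ can share are $Z_a$ and $Z_b$. Since $p_{a,-a}\ne0$, it follows that $f_{-a}=p_{-a,a}Z_a+p_{-a,b}Z_b$. This binomial vanishes at every row, which proves (\ref{eq:alias}).

\smallskip
\emph{Step 3: conclusion.} Consider the open set of $(\lambda,t)$ in which the $t_k$ are distinct and no ratio $e^{(\lambda_a-\lambda_b)t_k}$, $a\ne\pm b$, is independent of $k$. By (\ref{eq:alias}), its subset where $\rank V\le m-2$ contains no holomorphic graph. Apply Lemma \ref{lem:thin} for each $N\ge6m$, with the real form $\jmath\R^q$. For almost every $\omega$, inequality (\ref{eq:rank}) then holds unless the instants lie on a grid (\ref{eq:grid}).

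On such a grid, the two columns $\pm i$ are proportional to the two columns $\pm l$ in some order, so the rank is at most $m-2$. Delete the columns $\pm i$. Up to column scaling, the remaining entries are $\zeta_j^{\pm\nu_k}$, with distinct integers $\nu_k$ and $\zeta_j=e^{2\pi\jmath\omega_j/(\omega_i\pm\omega_l)}$. A minor of order $m-2$ is a nonzero Laurent polynomial in the $\zeta_j$. Indeed, its lexicographically largest monomial arises only once: the first variable takes the largest and the smallest $\nu_k$, the second takes the next two extremes, and so on. The $q-1$ ratios $\omega_j/(\omega_i\pm\omega_l)$, $j\ne i$, are independent functions of $\omega$, so this minor vanishes only on a null set. There are countably many choices of the grid and of the integers $\nu_k$. This completes the proof. \epf

\end{document}
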